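# The Complexity of Causal Domain Adaptation without Target Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal domain adaptation predicts a label from a set of features that separates it from the domain indicator. When the labels are missing in the target domain, separation cannot be tested and must be deduced from other conditional independences. We determine the complexity of this deduction for faithful acyclic causal models with latent confounders, an exogenous domain indicator, an unknown graph, and any number of missing labels, each of which may be shifted directly.

Given a summary of the testable independences on $n$ variables, our algorithm is sound and complete and runs in time $3^e\,\mathrm{poly}(n)$, where $e$ is the number of pairs of labels that are inseparable in the source domain. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis. The problem is coNP-complete even when the source graph has bounded degree. Finally, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method of any kind can estimate the target mean of a label in linear Gaussian models with many labels, even when that mean is identifiable and the observable distributions are known exactly.

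## 1 Introduction

A predictor trained in one domain can be reused in another if the distribution of the label $T$ given its inputs $A$ is the same in both. If $C$ indicates the domain, this is the independence $C\perp T\mid A$. Magliacane et al. [9] proposed to find such sets without knowing the causal graph and without labels from the target domain. They left the question of when this is possible to an automatic theorem prover, which handles few variables.

Javidian, Pandey and Jamshidi [6] asked for a scalable method. Their algorithm SCTL searches only the Markov blanket of $T$, and they state that its complexity analysis extends to several labels. However, SCTL tests $C\perp T\mid A$, which requires labels from both domains. Their Remark 1 suggests obtaining some target labels or using a missing-data method. They also pose the problem of relaxing the assumption that $C$ has no direct effect on the label.

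The task they set out to solve therefore leaves two questions open. Which invariances follow from labelled source data and unlabelled target data? Can they be found efficiently? The following example shows where the difficulty lies.

**Example 1 (Two invariances, one data set).** The features are $d,w_0,w_1$ and the labels are $T,s_0,s_1$. Two graphs share the edges
$$C\to d,\quad d\to w_1,\quad d\leftrightarrow w_0,\quad w_0\leftrightarrow w_1,\quad T\to s_0,\quad T\to s_1 .$$
Their remaining edges are
$$G_1:\quad d\to T,\quad s_0\to s_1\to w_1,\quad T\to w_1,\quad s_0\leftrightarrow w_0,\quad T\leftrightarrow w_0,$$
$$G_0:\quad d\leftrightarrow T,\quad s_1\to s_0\to w_0,\quad T\to w_0,\quad s_1\leftrightarrow w_1,\quad T\leftrightarrow w_1 .$$
The graphs have the same testable independences. In $G_1$ the set $\{d\}$ is invariant for $T$ and $\emptyset$ is not. In $G_0$ the reverse holds. The orientation of the edge between the labels $s_0$ and $s_1$ decides which is right.

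We show that such orientations are the only source of computational difficulty, and that the difficulty is real. Our contributions are as follows.

- We give a sound and complete algorithm, CUTL, that does not assume the absence of direct effects on the labels. Given the testable independences, its running time is exponential only in the number $e$ of edges among labels (Theorem 1).
- We prove that the problem is coNP-complete, and that under the Exponential Time Hypothesis (ETH) the exponent cannot be reduced to $o(e)$ (Theorem 2).
- We prove that, unless $\mathrm{NP}=\mathrm{RP}$, the barrier applies to all polynomial-time estimators, even on identifiable linear Gaussian instances (Theorem 3).

The paper is theoretical and does not treat errors in independence tests.

## 2 Related Work

**Causal domain adaptation.** Rojas-Carulla et al. [13] test invariance across labelled domains. Recent work studies optimal invariant sets for a given graph [7, 22]. Complete transportability criteria assume that the shifted variables are known, together with the graph [3] or its equivalence class [18]. The closest work to ours is [9]. It treats one label and notes a sufficient condition for excluding a direct effect, but gives no characterization or polynomial bound.

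**Overlapping variable sets.** Our data form two overlapping margins of one graph. General methods for such data use enumeration or satisfiability solvers [19, 20]. Complete orientation of ancestral graphs under arbitrary background knowledge is NP-hard [26]. Here there is no such knowledge beyond exogeneity, and every constraint must come from the data.

**Hardness of invariance.** Gu et al. [4] prove that detecting an invariant linear predictor from two labelled environments is NP-hard. Zhou et al. [25] give a conditional barrier for invariant directions. Those results concern the search over many candidates. In our hard instances the label has two candidate sets, and one test with target labels would choose between them.

**Borrowed ideas.** Proposition 1 uses the moves of confounding equivalence [10]. Our construction of a graph from separating sets draws on upward stability [14] and on the representation of ancestral graphs by partial orders [2]. Rule 1 adapts the discriminating-path rule of FCI [23].

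## 3 Theory

Definitions and cited facts are in Appendix A. Proofs are in Appendix B.

### 3.1 Problem: Domain Adaptation with Missing Labels

The $n$ variables are the domain indicator $C\in\{0,1\}$, the *features* $N$, and the *labels* $L$. Put $V_0=N\cup L$. Any variable that is not recorded in the target domain counts as a label.

**Task 1.** Given the distribution of $V_0$ in the source domain ($C=0$) and that of $N$ in the target domain ($C=1$), predict a label $T\in L$ in the target domain.

A *separating set* for $T$ is a set $A\subseteq N$ that m-separates $C$ from $T$. Regression on such a set has zero transfer bias.

### 3.2 Assumptions

**Assumption 1 (Exogeneity).** The causal graph $G$ is an acyclic directed mixed graph (ADMG) with no arrowhead at $C$.

**Assumption 2.** (a) The joint distribution is Markov and faithful to $G$. (b) Every conditional independence that involves a label and holds in the source domain also holds in the target domain.

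These are the assumptions of [6, 9] for one context variable, without their condition (c) that no label is a child of $C$. From now on, "graph" means an ADMG that satisfies Assumption 1.

Under Assumption 2, two kinds of m-separation statements are *testable*:

- *source statements*, which have $C$ in the conditioning set and are equivalent to statements about $G-C$;
- statements that involve no label.

A graph is *compatible* if it agrees with $G$ on all testable statements. A statement or a separating set is *certified* if it is valid in every compatible graph.

Let $D$ be the set of features that no subset of $N$ separates from $C$. A *summary* consists of a maximal ancestral graph (MAG) $M_{\rm src}$ equivalent to $G-C$, the set $D$, and for each $u\in N\setminus D$ one subset of $N$ separating $u$ from $C$. A summary determines all testable statements (Lemma 1). If the required separators have size at most $s$, it can be found with $O(n^{s+2})$ tests.

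Let $e$ be the number of edges of $M_{\rm src}$ that join two labels.

### 3.3 Theoretical Results

Certification is all or nothing for each label.

**Proposition 1.** *If two compatible graphs share one separating set for $T$, they have the same separating sets for $T$. Hence, if one separating set of $G$ is certified, all are.*

Our first main result reduces the compatible graphs to a short list of worst cases.

**Theorem 1.** *Given a summary, one can compute in time $3^e\,\mathrm{poly}(n)$ a list of at most $3^e$ compatible graphs such that every compatible graph has all the m-separations of some listed graph.*

*Consequently, an m-separation is certified if and only if it holds in every listed graph. Within the same time, one can decide whether $T$ has a certified separating set and, if so, return a graph with exactly the true separating sets for $T$.*

For one label, or for any number of pairwise nonadjacent labels, a single graph computable in polynomial time thus displays every m-separation that the tests imply. In general the exponential factor is needed.

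**Theorem 2.** *Given a graph $G$ and a label $T$, it is coNP-complete to decide whether $T$ has a certified separating set. Under ETH, no algorithm decides this in time $2^{o(e)}\mathrm{poly}(n)$.*

*Both claims hold for graphs in which $G-C$ is a MAG of maximum degree at most $36$, no label is a child of $C$, and every label has a separating set of size at most one. They also hold if condition (c) is imposed on the compatible graphs.*

One might hope to skip certification, or to use information beyond independences, and still predict well whenever prediction is possible. The last result rules this out.

**Theorem 3.** *Consider linear Gaussian models with rational parameters on the graphs of Theorem 2, in which $C$ shifts the intercepts of its children, Assumption 2 holds, and $T$ has a certified separating set. In these models the observable distributions and Assumptions 1 and 2 determine $\mathbb E[T\mid C=1]$.*

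*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm estimates $\mathbb E[T\mid C=1]$ on all such models to within $2^n$ source standard deviations of $T$ with probability $2/3$. This holds even if it is given the exact means and covariances of both observable distributions.*

## 4 CUTL: Certified Unlabelled Transfer Learning

CUTL tries each *orientation* $\omega$, which assigns $\to$, $\leftarrow$ or $\leftrightarrow$ to each of the $e$ edges among labels.

Take a compatible graph, add $C\to d$ for all $d\in D$, and pass to its MAG. The result is still compatible (Lemma 2). We call it an *$\omega$-graph* if its edges among labels agree with $\omega$.

For fixed $\omega$, the algorithm maintains a set $U$ of *settled* vertices, initially $N\setminus D$. Put
$$O=D\cup U,\qquad H=V_0\setminus O\subseteq L .$$
The invariant is that each $u\in U$ has a recorded subset of $O$ that separates it from $C$ in every $\omega$-graph. By Lemma 1, all $\omega$-graphs then agree on the statements within $O\cup\{C\}$, and these statements can be evaluated in polynomial time.

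**Step 1: Compute a preorder.** Build the following *cover sets* in $V_0$. Start each from a known separator and add single vertices while its defining property persists.

- For nonadjacent $x,y\in V_0$, the set $K_{xy}$ contains $x,y$, and $K_{xy}\setminus\{x,y\}$ separates them in $M_{\rm src}$.
- For $u\in U$, the set $K_u$ contains $u$ and satisfies
$$u\perp\{C\}\cup(K_u\cap H)\ \mid\ (K_u\cap O)\setminus\{u\}. \tag{1}$$

Statement (1) is the conjunction of a statement within $O\cup\{C\}$ and a source statement, so it can be evaluated.

Write $a\preceq b$ if every cover set containing $b$ also contains $a$. For $u\in U$ put
$$S_u=\{a\in O\setminus\{u\}: a\preceq u\}.$$

The mark at $p$ on the edge between $p$ and $r$ is a *known arrowhead* in any of these cases:

1. it is an arrowhead in every MAG equivalent to $M_{\rm src}$;
2. it is an arrowhead of $\omega$;
3. $p\not\preceq r$, and $(p,r)\notin H\times U$.

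**Step 2: Settle one label.** To *settle $h$ with $S$* is to move $h$ from $H$ to $U$ and record $S$ for it.

*Rule 1.* Let $u\in U$ and $h\in H$, and let $x\in V_0$ be nonadjacent to $u$. Suppose that $K_{xu}$ contains a path $\langle x,r_m,\dots,r_1,h,u\rangle$, with $m\ge0$, on which both marks at every $r_i$ are known arrowheads. Let $r$ be the vertex preceding $h$. If $r\in S_u$, or if the mark at $h$ toward $r$ is a known arrowhead, settle $h$ with $S_u$.

A *fork* is a nonadjacent pair $u,u'\in U$ for which the set $F$ of their common neighbours in $H\cap K_{uu'}$ is nonempty.

*Rule 2 (used only if Rule 1 does not apply).* Choose a fork minimizing $|S_u|+|S_{u'}|$.

- (a) Suppose, after exchanging $u$ and $u'$ if necessary, that some $h\in F$ has a neighbour $q\in O\cap K_{uu'}$ that is adjacent to both $u$ and $u'$ and satisfies $q\not\preceq u'$. Settle $h$ with $S_u$.
- (b) Otherwise settle any $h\in F$ with $S_u$.

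**Step 3: Shift everything else.** When neither rule applies, use Fact 4 to reconstruct a MAG with the adjacencies of $M_{\rm src}$ and with $C$ adjacent to exactly $V_0\setminus U$. Use the separators $(K_{xy}\setminus\{x,y\})\cup\{C\}$ and $(K_u\cap O)\setminus\{u\}$.

> **Algorithm 1 (CUTL).** *Input:* a summary and a label $T$.
>
> 1. For each $\omega$, repeat Steps 1 and 2 until no rule applies, then run Step 3. List the resulting graph if it is compatible. Discard $\omega$ if any reconstruction fails.
> 2. Let $A=\mathrm{an}(T)\cap N$ in the first listed graph.
> 3. If $A$ separates $C$ from $T$ in every listed graph, return the first listed graph. Otherwise abstain.

**Remark 1.** The returned graph answers each query $C\perp T\mid A$, for $A\subseteq N$, exactly as an independence oracle with target labels would. It can replace those tests in SCTL.

**Remark 2.** If condition (c) is known to hold, CUTL remains sound. That extra knowledge can certify further sets, and we claim completeness only under Assumptions 1 and 2.

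## 5 Hard Instances

We couple copies of Example 1. Start from an instance of positive 1-in-3 satisfiability [16]. Each clause has three distinct variables, and a *solution* $\alpha$ sets exactly one variable of each clause to 1. Assume that every variable occurs in one, two or three clauses.

**Vertices.** Each variable $i$ has a feature $d_i$ and a label $a_i$, both with *scope* $\{i\}$. Each clause $c=\{i,j,k\}$, with $i<j<k$, has features $w_{ci},w_{cj},w_{ck}$, a label $g_c$, and two switches. All these vertices have scope $c$.

A *switch* is a pair of adjacent labels. Both are adjacent to all *inputs* of the switch, and each is adjacent to its own *output*.

| Switch | Inputs | Outputs |
|---|---|---|
| first | $a_i,a_j,a_k$ | $w_{ci}$ and $g_c$ |
| second | $g_c$ | $w_{cj}$ and $w_{ck}$ |

**Other adjacencies.** Both vertices of the first switch are also adjacent to $w_{cj}$ and $w_{ck}$. Two non-switch vertices are adjacent if and only if their scopes intersect. The vertex $C$ is adjacent to exactly the $d_i$.

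A clause meets at most seven clauses, itself included. So every degree in the source graph is at most $(7\cdot4-1)+6+3=36$.

**Orientation.** Given a solution $\alpha$, the first switch *selects* $w_{ci}$ if $\alpha_i=1$ and $g_c$ otherwise. The second selects $w_{ck}$ if $\alpha_k=1$ and $w_{cj}$ otherwise. The graph $G_\alpha$ has these basic edges:

- $C\to d_l$ for all $l$, and $d_l\to w_{cl}$ for $l\in c$;
- $d_l\to a_l$ if $\alpha_l=1$;
- $d_l\to g_c$ if the second switch selects $w_{cl}$;
- an edge from each input to both vertices of its switch;
- $s'\to s\to o$ in each switch $\{s,s'\}$, where $o$ is the selected output and belongs to $s$.

Every other adjacency is directed if a directed path of basic edges joins its ends, in that direction. Otherwise it is bidirected.

**Proposition 2.** *Suppose the instance has a solution.*

*(a) The graphs $G_\alpha$ are mutually compatible MAGs. Their summary can be computed in polynomial time without knowing a solution.*

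*(b) In $G_\alpha$, every $v\in V_0\setminus D$ is separated from $C$ by $\mathrm{an}(v)\cap D$, which has at most one element.*

*(c) The label $a_i$ has a certified separating set if and only if $\alpha_i$ has the same value in all solutions.*

## Conclusion

For faithful acyclic models with an exogenous domain indicator, certifying invariance from a summary of the testable independences takes time $2^{O(e)}\mathrm{poly}(n)$, and under ETH the exponent is optimal up to a constant factor. Edges among the missing labels can make an identifiable target mean computationally inaccessible, although one test with target labels would reveal a separating set.

Our hard instances have bounded degree but can have large Markov blankets. Whether a bound on all blanket sizes restores polynomial time remains open.

## Appendix A: Basic Definitions and Concepts

We write $\mathrm{an}(X)$ for $X$ together with its ancestors, and call $X$ *ancestral* if $\mathrm{an}(X)=X$. An asterisk denotes an arbitrary edge mark.

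An interior vertex of a walk is a *collider* if both marks at it are arrowheads. A *collider path* has only colliders in its interior. It is *minimal* if no proper subsequence with the same ends is a collider path.

A walk is *open given $S$* if its colliders are in $S$ and its other vertices are not. We write $X\perp Y\mid S$ (m-separation) if no open walk joins $X$ and $Y$. Equivalently, no path joins them with all noncolliders outside $S$ and all colliders in $\mathrm{an}(S)$; we call such paths open as well. Since $C$ is never a collider, adding $C$ to $S$ preserves separation.

A MAG is an ADMG in which no bidirected edge joins a vertex to its ancestor and every nonadjacent pair is separable. Two ADMGs are *equivalent* if they have the same m-separations.

**Fact 1** [11, 12]. The *augmented graph* of an ancestral set joins two vertices whenever a collider path within the set joins them. We have $X\perp Y\mid S$ if and only if $S$ separates $X$ from $Y$ in the augmented graph of $\mathrm{an}(X\cup Y\cup S)$.

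In particular, if $X\perp Y\mid S$ and $p\in\mathrm{an}(X\cup Y\cup S)\setminus(X\cup Y\cup S)$, then

- (a) $X\perp Y\mid S\cup\{p\}$;
- (b) $X\perp p\mid S$ or $p\perp Y\mid S$.

Also, if a subset of $W$ separates $x$ and $y$, then $(\mathrm{an}\{x,y\}\cap W)\setminus\{x,y\}$ does.

**Fact 2** [12]. The m-separations of an ADMG within a vertex subset are those of a MAG on that subset, computable in polynomial time. Its edges join the pairs that are inseparable within the subset, and its tails record ancestry. Under Assumption 1 it has no arrowhead at $C$.

**Fact 3** [17, 24]. Two MAGs with the same adjacencies are equivalent if every nonadjacent pair has a separator valid in both. Indeed, equivalence is decided by the colliders on unshielded triples and common discriminating paths. The vertex in question is a collider exactly when it lies outside a separator of the two ends. Equivalent MAGs have the same minimal collider paths.

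**Fact 4** [1, 8, 23]. From the adjacencies of a MAG and one separator per nonadjacent pair, the FCI rules R0–R4 find in polynomial time all arrowheads common to its equivalence class. Orienting the remaining marks as in [8, 23] gives an equivalent MAG with no additional arrowhead at a chosen vertex, which we take to be $C$. Reconstruction *fails* if the result is not a MAG with the given separators and with no arrowhead at $C$.

**Fact 5** [14, 15]. M-separation is a compositional graphoid. It is also singleton-transitive: $x\perp y\mid S$ and $x\perp y\mid S\cup\{a\}$ imply $x\perp a\mid S$ or $y\perp a\mid S$.

If a compositional graphoid contains $x\perp y\mid\mathrm{an}\{x,y\}\setminus\{x,y\}$ for every nonadjacent pair of a MAG, then it contains all m-separations of that MAG.

## Appendix B: Proofs of Theoretical Results

### B.1 Preliminaries

**Lemma 1.** *Let $O\subseteq V_0$. Suppose two graphs have the same source statements, and each vertex of $O$ is either inseparable from $C$ within $O$ in both, or separated from $C$ in both by a common subset of $O$. Then the graphs agree on all statements within $O\cup\{C\}$. A MAG for these statements can be computed in polynomial time from $M_{\rm src}$ and the separators.*

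*Proof.* A pair in $O$ is separable within $O\cup\{C\}$ exactly when it is separable within $O$ in $M_{\rm src}$. Fact 1 finds a separator, to which we add $C$. The two marginal MAGs thus have the same adjacencies and common separators. Apply Facts 3 and 4. ∎

In particular, compatibility can be checked in polynomial time.

**Lemma 2.** *Adding $C\to d$, for $d\in D$, preserves compatibility.*

*Proof.* Source statements do not change, and vertices of $D$ stay inseparable from $C$. By Lemma 1 it suffices to show that each statement $C\perp u\mid S$ with $S\cup\{u\}\subseteq N$ persists.

Since $d$ is inseparable from $C$ within $N$, some path from $C$ to $d$ lies in $\mathrm{an}(d)$ and has all its noncolliders in $L$. By acyclicity it ends with an arrowhead at $d$. So $C$ is already an ancestor of $d$, and ancestral sets do not change.

A new edge in the augmented graph of $\mathrm{an}(S\cup\{u,C\})$ comes from a collider path starting with $C\to d$. Replace this first edge by the path just found. This shows that the ends of the new edge were already joined in the augmented graph through vertices of $L$, which avoid $S$. ∎

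*Proof of Proposition 1.* Link $A\subseteq N$ to $A\cup\{a\}\subseteq N$ if $C\perp a\mid A$ or $T\perp a\mid A\cup\{C\}$. These conditions are testable, so all compatible graphs define the same links.

Of two linked sets, either both separate or neither does. In the first case this follows from composition, weak union and contraction. In the second it follows from contraction, weak union and intersection. Conversely, if both $A$ and $A\cup\{a\}$ separate, singleton-transitivity shows that they are linked.

From any separating set $A$, add the vertices of $\mathrm{an}(A\cup\{T\})\cap N$ one at a time. Then delete the non-ancestors of $T$ in reverse topological order. By Fact 1, every intermediate set separates, and we end at $\mathrm{an}(T)\cap N$. So the separating sets, if there are any, form exactly one connected component of the link graph. ∎

### B.2 Proof of Theorem 1

Fix $\omega$, a stage of the algorithm at which the invariant holds, and an $\omega$-graph $M$. Ancestors refer to $M$ unless stated otherwise.

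By Fact 1(a) and maximality, each $K_{xy}$ is ancestral in $M-C$. It therefore contains $\mathrm{an}\{x,y\}\setminus\{C\}$, and it contains no collider path between $x$ and $y$. Likewise, $\mathrm{an}(K_u)\cap O\subseteq K_u$.

**Lemma 3.** *Let $u\in U$ and $h\in H$.*

*(a) If $a\in O$ is an ancestor of $b$, then $a\preceq b$. If $h$ is adjacent to $u$, then $h\notin K_u$, so $h\not\preceq u$.*

*(b) Let $K$ be a cover set and $p\in V_0\cap\mathrm{an}(K)\setminus K$. Then $p\in H$. Every neighbour $r\in K$ of $p$ that is not a parent of $p$ lies in $U$.*

*(c) Every known arrowhead is an arrowhead of $M$.*

*(d) We have $C\perp u\mid S_u$. If $h$ is adjacent to $u$ and $h\in\mathrm{an}(S_u\cup\{u\})$, then $C\perp h\mid S_u$.*

*Proof.* (a) This follows from the preceding paragraph and (1).

(b) We must have $p\in H$ and $K=K_v$ for some $v\in U$. Put $S=(K\cap O)\setminus\{v\}$. By maximality and composition, $p\not\perp v\mid S$. Fact 1(b) then gives
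$$p\perp\{C\}\cup(K\cap H)\mid S .$$
So $r\notin H$. Also $r\notin D$, since otherwise the path $C\to r\leftarrow\!\!*\,p$ is open.

(c) Cases 1 and 2 are immediate. For case 3, if $p\to r$ and $p\not\preceq r$, then (b) gives $(p,r)\in H\times U$.

(d) By (a), $\mathrm{an}(S_u\cup\{u\})\cap O=S_u\cup\{u\}$. A path from $C$ to $u$ that is open given $S_u$ therefore has no noncollider in $O$. As $S_u\subseteq K_u$, it is also open given $(K_u\cap O)\setminus\{u\}$, contradicting (1). The second claim is Fact 1(b). ∎

**Lemma 4 (Soundness).** *Rules 1 and 2 preserve the invariant.*

*Proof.* **Rule 1.** The path is not a collider path in $M$, so $h\to u$ or $h\to r$. The second option forces $r\in S_u$. Apply Lemma 3(d).

**Rule 2(a).** Since $q\not\preceq u'$ and $q\in O$, the vertex $q$ is not an ancestor of $u'$. As $q$ is a noncollider between $u$ and $u'$, we get $q\to u$.

Suppose $h\to u$ is absent. Then $h$ is not an ancestor of $u$, and $h\to u'$. These facts exclude both $h\to q$ and $q\to h$. So
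$$u\,*\!\!\to h\leftrightarrow q\leftarrow\!\!*\,u'$$
is a collider path in $K_{uu'}$, which is impossible. Hence $h\to u$, and Lemma 3(d) applies.

**Rule 2(b).** Suppose some walk from $C$ to $F$ is open given $S_u$. Take a shortest one, and let $h\in F$ be its end.

By Lemma 3(d), $h\notin\mathrm{an}(S_u\cup\{u\})$. Hence $u\,*\!\!\to h\to u'$, and $C\perp h\mid S_{u'}$. Rule 1 does not apply to $\langle u,h,u'\rangle$, so some MAG $M'$ equivalent to $M_{\rm src}$ has $h\to u$.

The last edge of the walk has an arrowhead at $h$. Otherwise, following the walk backward would show that $h$ is an ancestor of a collider, and colliders lie in $S_u$. Let $a$ be the vertex preceding $h$. Then $a\ne C$, because $h$ is separable from $C$. The walk avoids $u$, because $C\perp u\mid S_u$.

*Case $a\to h$.* Here $a\notin S_u$ and $a\in\mathrm{an}(u')$, so $a\in K_{uu'}$.

The vertex $a$ is adjacent to $u$. Otherwise $\langle a,h,u\rangle$ is an unshielded collider in $M$ but not in $M'$.

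It is also adjacent to $u'$. Otherwise Rule 1 applies to $\langle a,h,u'\rangle$: if $a\in O$ then $a\in S_{u'}$, and if $a\in H$ the arrowhead at $h$ is known from $\omega$.

Now if $a\in H$, then $a\in F$ and the walk was not shortest. If $a\in O$, then $a\not\preceq u$, so Rule 2(a) applies with $q=a$. Both are contradictions.

*Case $a\leftrightarrow h$.* Suppose the walk has an interior noncollider $z$. Following the walk along an edge out of $z$ leads to a collider, so $z\in\mathrm{an}(S_u)$. As $C\not\perp z\mid S_u$, Fact 1(b) gives $z\perp u\mid S_u$, and this also holds in $M-C$.

But $z$ is connected to $h$ given $S_u$ in $M-C$, hence in $M'$. Appending $h\to u$ connects $z$ to $u$ in $M'$, a contradiction. So the walk is a path
$$C\to q_1\leftrightarrow\dots\leftrightarrow q_m\leftrightarrow h,\qquad q_i\in S_u\subseteq K_{uu'} .$$
No $q_i$ equals $u'$, since $h\notin\mathrm{an}(S_u)$. Since $C\perp h\mid S_{u'}$, not all $q_i$ are ancestors of $u'$. Let $q_j$ be the last that is not.

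Then $q_j$ is nonadjacent to $u'$. Otherwise $K_{uu'}$ would contain the collider path
$$u'\,*\!\!\to q_j\leftrightarrow\dots\leftrightarrow h\leftarrow\!\!*\,u .$$
The path $\pi=\langle q_j,\dots,q_m,h,u'\rangle$ lies in $K_{q_ju'}$, as its interior vertices are ancestors of $u'$.

Suppose $j<m$. Neither $q_j$ nor $h$ is an ancestor of another vertex of $\langle q_j,\dots,q_m,h\rangle$. A collider path on a proper subsequence would therefore have arrowheads at both ends and would shorten the walk. So this collider path is minimal. By Fact 3 its interior arrowheads are known. As $q_m\in S_{u'}$, Rule 1 applies to $\pi$, a contradiction.

Suppose $j=m$. Since $q_m\preceq u$ and $h\not\preceq u$, we have $h\not\preceq q_m$.

- If $q_m\in D$, the arrowhead at $h$ is known, and Rule 1 applies to $\pi$.
- If $q_m\in U$, then $\{q_m,u'\}$ is a fork. Moreover $u\not\preceq q_m$, since otherwise $q_1,\dots,q_{m-1}\in S_{q_m}$ would connect $C$ to $q_m$. Hence $|S_{q_m}|<|S_u|$, contradicting the choice of the fork.

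Thus $S_u$ separates $C$ from every vertex of $F$. ∎

**Lemma 5 (Completeness).** *If neither rule applies, Step 3 returns a compatible graph all of whose m-separations hold in $M$.*

*Proof.* Call $p\in V_0$ *early* if $p\in\mathrm{an}(K)\setminus K$ for some cover set $K$. Early vertices lie in $H$.

The members of an equivalence class of $\preceq$ belong to the same cover sets. So within a class, ancestors of early vertices are early. Order each class linearly, extending ancestry in $M$ and placing early vertices first.

Write $a<b$ if $a\preceq b$ and either $b\not\preceq a$ or $a$ precedes $b$ in their class. This is a strict partial order. Define $M^*$ on the adjacencies of $M_{\rm src}$ by $a\to b$ if $a<b$, and by $a\leftrightarrow b$ if $a$ and $b$ are incomparable. Add $C\to v$ for all $v\in V_0\setminus U$.

In $M^*$, no bidirected edge joins a vertex to its ancestor, and $K\cup\{C\}$ is ancestral for every cover set $K$. By Lemma 3(b):

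> $(\dagger)$ An edge $p\to r$ of $M-C$ is an edge of $M^*$ unless $p\in H$, $r\in U$ and $p\not\preceq r$.

In particular, arrowheads of $M^*$ at vertices of $O$ are arrowheads of $M$.

**Claim 1.** No $K_{xy}$ contains a collider path of $M^*$ between $x$ and $y$.

Suppose otherwise, and let $\rho$ be a shortest such path over all nonadjacent pairs. It is not a collider path in $M$. By $(\dagger)$ it has an interior vertex $h\in H$ and an edge from $h$ to some $u\in U$ that is $h\to u$ in $M$. Let $r$ be the other neighbour of $h$ on $\rho$.

Suppose first that $M^*$ has the edge $u\to r$. Then $u$ is interior, since otherwise this edge would shorten $\rho$. So $h$ and $u$ are incomparable, which gives $r\not\preceq h$. The arrowhead at $h$ then gives $h\not\preceq r$.

Take a cover set $K$ containing $r$ but not $h$. It contains $u$, so $h\in\mathrm{an}(K)\setminus K$. By $(\dagger)$, $r$ is not a parent of $h$ in $M$. Lemma 3(b) yields $r\in U$. In this case exchange the names of $u$ and $r$.

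In all cases we now have $u\in U$, $h\in\mathrm{an}(S_u\cup\{u\})$, and no edge $u\to r$ in $M^*$.

Let $r_1=r,r_2,\dots$ be the vertices of $\rho$ beyond $h$, moving away from $u$. They are not all parents of $u$ in $M^*$, since an edge from the last one to $u$ would shorten $\rho$ or join its ends. Let $r_j$ be the first that is not.

The edge $u\to r_j$ is absent from $M^*$. For $j=1$ we arranged this. For $j>1$ it would give $r_{j-1}\to u\to r_j$, contradicting the arrowhead at $r_{j-1}$. An edge $r_j\leftrightarrow u$ would shorten $\rho$ or join its ends. So $r_j$ and $u$ are nonadjacent.

The path $\pi=\langle r_j,\dots,r_1,h,u\rangle$ lies in $K_{r_ju}$. Indeed, $r_i\preceq u$ for $i<j$, and $h\in\mathrm{an}(S_u\cup\{u\})$.

*Case $j=1$.*

- If $r\in U$, then $\{r,u\}$ is a fork.
- If $r\in H$, then $(\dagger)$ shows that $M$ has an arrowhead at $h$ toward $r$. It is known from $\omega$.
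- If $r\in D$, then $h$ is early and $r$ is not. So $h\preceq r$ would imply $h<r$. Hence $h\not\preceq r$, and the arrowhead at $h$ is known.

In each case a rule applies, a contradiction.

*Case $j\ge2$.* The vertices $r_1,\dots,r_{j-1}$ lie in $K_u$. We show that they lie in $O$.

Otherwise let $r_i$ be the first in $H$. By $(\dagger)$, the subpath from $r_i$ to $h$ is open in $M$ given $(K_u\cap O)\setminus\{u\}$. But $h$ is adjacent to $u$ and lies in $\mathrm{an}(K_u)\setminus K_u$. This contradicts (1) and Fact 1(b).

Put $r_0=h$. Consecutive interior vertices of $\rho$ are incomparable. So all marks at $r_1,\dots,r_{j-1}$ on $\pi$ are known arrowheads, except possibly the mark at $r_{j-1}$ toward $r_j$.

If that mark is not known, then $r_{j-1}\preceq r_j$. Since it is an arrowhead of $M^*$, the two vertices lie in the same class. Then $r_j$ and $r_{j-2}$ are incomparable. If they are adjacent, their bidirected edge shortens $\rho$. If not, $\langle r_j,r_{j-1},r_{j-2}\rangle$ is a shorter collider path inside $K_{r_jr_{j-2}}$.

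So that mark is known too. Since $r_1\in S_u$, Rule 1 applies to $\pi$. This contradiction proves Claim 1.

**Claim 2.** Let $u\in U$, and let $A\subseteq K_u\cup\{C\}$ contain $u$ and be ancestral in $M^*$. Then in $M^*$,
$$u\perp\{C\}\cup(A\cap H)\ \mid\ (A\cap O)\setminus\{u\}.$$

An open path would lie in $A\cup\{C\}$. Its segment from $u$ to the first vertex outside $O$ would be a collider path with interior in $K_u\cap O$. Any edge at $C$ on this segment leads to $D$. By $(\dagger)$ the segment is also a collider path of $M$, contradicting (1). This proves Claim 2.

By the two claims, $M^*$ is a MAG with the adjacencies and separators used in Step 3. So Step 3 returns a graph equivalent to $M^*$.

By Fact 3, $M^*-C$ is equivalent to $M_{\rm src}$. By Lemma 1, $M^*$ and $M$ agree within $O\cup\{C\}$. Hence $M^*$ is compatible.

It remains to check the pairwise statements of Fact 5 for $M^*$ in $M$. In this paragraph, ancestors refer to $M^*$.

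- For nonadjacent $x,y\in V_0$, the statement is a source statement if $C\in\mathrm{an}\{x,y\}$. Otherwise it lies within $U$. Either way it holds in $M$.
- For a pair $C,u$, apply Claim 2 with $A=\mathrm{an}(u)$. The result is the conjunction of a statement within $O\cup\{C\}$ and a source statement, so it holds in $M$. Weak union gives the pairwise statement.

By Fact 5, all m-separations of $M^*$ hold in $M$. ∎

*Proof of Theorem 1.* There are $3^e$ orientations. For each, there are at most $|L|$ rounds, and each round builds $O(n^2)$ cover sets. Rule 1 is checked by breadth-first search for each triple $(x,h,u)$, and Rule 2 by enumeration. So each orientation takes polynomial time. All listed graphs are compatible, because this is checked.

Let $G'$ be compatible. Adding the edges $C\to d$ and passing to the MAG gives an $\omega$-graph $M$ for some $\omega$. Every m-separation of $M$ holds in $G'$. By Lemmas 4 and 5, the graph listed for $\omega$ has only m-separations that hold in $M$. This proves the first claim and the description of the certified statements.

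If $T$ has a certified separating set, Proposition 1 shows that all compatible graphs have the same separating sets for $T$. By Fact 1 these include the set $A$ of Algorithm 1. Conversely, if $A$ passes the final check, it is certified. In both cases the first listed graph has the true separating sets. ∎

### B.3 Proofs of the Lower Bounds

*Proof of Proposition 2.* The basic edges are acyclic, and every other edge is oriented according to their reachability relation. So no bidirected edge of $G_\alpha$ joins a vertex to its ancestor.

**Part (b).** A vertex $v$ belonging to a clause $c$ has exactly one ancestor $d_l$ in $D$. If $v$ is in the first switch, or is reached from it through selected outputs, then $l$ is the true variable of $c$. Otherwise $l$ is determined by the basic edge into $g_c$, or by the basic edge into $v=w_{cl}$.

In each case, every edge between $d_l$ and $\mathrm{an}(v)\setminus\{C\}$ is directed out of $d_l$. So $d_l$ separates $C$ from $v$. Similarly, $a_i$ is separated from $C$ by $\{d_i\}$ if $\alpha_i=1$, and by $\emptyset$ if $\alpha_i=0$.

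**Part (a).** Define sets $\Lambda(v)$, independent of $\alpha$, as follows.

- $\Lambda(d_i)=\{d_i\}$ and $\Lambda(a_i)=\{a_i,d_i\}$.
- For a vertex of a switch, $\Lambda$ consists of both vertices of the switch and the sets $\Lambda$ of its inputs.
- For an output, $\Lambda$ consists of the output itself and the set $\Lambda$ of its switch.

Each $\Lambda(v)$ is ancestral in $G_\alpha-C$. For nonadjacent $x,y\in V_0$, we show that $K=\Lambda(x)\cup\Lambda(y)$ contains no collider path between them.

If neither is a switch vertex, their scopes are disjoint. Adjacent vertices have intersecting scopes, so no edge joins $\Lambda(x)$ to $\Lambda(y)$.

Otherwise let $x$ be a switch vertex, chosen from a second switch if possible, and let $x'$ be its partner. In $K$, the only neighbours of $x$ are $x'$ and the inputs. The only neighbours of $x'$ in $K$ are $x$, the inputs, and possibly its own output.

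Edges from the inputs have tails at the inputs, and $y$ is not an input. So a collider path from $x$ must start with $x\to x'$. Then $x'$ is a parent of its output, so the path must continue to an input. That input is neither a collider nor $y$, which is impossible.

Thus $(K\setminus\{x,y\})\cup\{C\}$ separates $x$ and $y$ in every $G_\alpha$. Also, $\{d_l\}$ separates $C$ from $w_{cl}$ by (b). Together with (b), this shows that $G_\alpha$ is a MAG. Fact 3 and Lemma 1 give compatibility, and Fact 4 computes the summary from these separators.

**Part (c).** Take any compatible graph, add the edges $C\to d_i$, and let $M$ be its MAG. By Fact 3, the separators above determine the status of every unshielded triple of $M-C$. We derive four properties of $M$, for each clause $c$.

1. *Some vertex of each switch is a parent of its output.* For a switch $\{s,s'\}$ with outputs $o,o'$, both $\langle o,s,s'\rangle$ and $\langle s,s',o'\rangle$ are unshielded noncolliders. The edge between $s$ and $s'$ has an arrowhead at one end at least, and that end points to its output.

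2. *The label $g_c$ is a parent of both vertices of the second switch.* The triple $\langle a_i,g_c,a_j\rangle$ is an unshielded collider. For $s$ in the second switch, $\langle a_i,g_c,s\rangle$ is an unshielded noncollider.

3. *For $l\in c$, the label $a_l$ is a parent of both vertices of the first switch.* The edge $a_l\to d_l$ is absent, since it would open the path $\langle C,d_l,a_l,w_{cl}\rangle$ given $d_l$. For $s$ in the first switch, $\langle d_l,a_l,s\rangle$ is an unshielded noncollider.

4. *The edges $d_l\to a_l$ satisfy the clause.* By 1–3, some $w_{cl}$ is reached from all three inputs of $c$ by directed paths through labels. Recall that $C\perp w_{cl}\mid d_l$. An arrowhead from $a_l$ at $d_l$ would open a path from $C$ to $w_{cl}$, so $d_l\to a_l$. For $l'\in c\setminus\{l\}$, an edge $d_{l'}\to a_{l'}$ would also open such a path, so it is absent.

Hence setting $\alpha_i=1$ exactly when $d_i\to a_i$ in $M$ defines a solution.

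Let $i\in c$, and let $l$ be the true variable of $c$. By Fact 1(b), $\{d_l\}$ separates $C$ from $a_i$ both in $M$ and in $G_\alpha$. It therefore does so in the original compatible graph as well. By Proposition 1, that graph has the same separating sets for $a_i$ as $G_\alpha$.

If $\alpha_i$ is the same in all solutions, the set from (b) is therefore certified. If it is not, then $\emptyset$ separates in some $G_\alpha$ and not in others. Proposition 1 then shows that no set is certified. ∎

We use the following standard linear-size encoding. Write $R(x,y,z)$ for a 1-in-3 clause. All auxiliary variables below are fresh.

- Equality $x=y$ is $R(x,p,q)\wedge R(y,p,q)$.
- The constant $z=0$ is $R(z,z',p)$ together with $z=z'$.
- Negation $x\ne y$ is $R(x,y,z)$ together with $z=0$.
- The clause $x\vee y\vee z$ is $R(\neg x,p,q)\wedge R(y,q,r)\wedge R(\neg z,r,t)$.

Replacing each variable by a chain of equal copies leaves at most three occurrences per variable. The solutions project onto the satisfying assignments of the original formula.

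*Proof of Theorem 2.* By Proposition 1 and Fact 1, some set is certified if and only if $\mathrm{an}_G(T)\cap N$ is. A compatible graph in which this set fails to separate is a witness that can be checked in polynomial time. So the problem is in coNP.

Given a 3-CNF formula $\varphi$, add the literal $\neg z$ to every clause, for a new variable $z$. Split the clauses into 3-clauses and encode them as above. A solution $\alpha$ with $z=0$ is easy to compute. A solution with $z=1$ exists exactly when $\varphi$ is satisfiable.

Take $G=G_\alpha$ and $T=a_z$. By Proposition 2(c), $T$ has a certified separating set exactly when $\varphi$ is unsatisfiable.

Both $n$ and $e$ are linear in the size of $\varphi$. ETH and the sparsification lemma [5] therefore exclude time $2^{o(e)}\mathrm{poly}(n)$.

All the graphs $G_\alpha$ satisfy condition (c). So restricting the compatible graphs by that condition does not affect Proposition 2(c). ∎

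*Proof of Theorem 3.* Any model satisfying the assumptions with the same observable distributions has a compatible graph. For a certified set $A$, it therefore satisfies
$$\mathbb E[T\mid C=1]=\mathbb E\big[\,\mathbb E[T\mid A,C=0]\ \big|\ C=1\big],$$
and the right side is observable.

For hardness, let $\varphi$ have exactly one satisfying assignment, and encode it as above. For each original variable $i$, the label $a_i$ has a certified separating set. We construct the observable distributions without knowing a solution $\alpha$.

*Construction.* Compute $M_{\rm src}$ by Proposition 2(a). Choose its edge coefficients, its error covariances and numbers $\delta_i$ as independent uniform integers from a range of size $2^{4n}$. Add a fixed large constant to the error variances to ensure positive definiteness. Let $\Sigma$ be the resulting covariance matrix of $V_0$.

Equivalent MAGs parametrize the same Gaussian distributions [12, Theorem 8.14]. So $\Sigma$ also arises from a linear model on $G_\alpha-C$. In that model add $C\delta_i$ to the equation of $d_i$, and let $C$ be a fair coin.

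The source law is $\mathcal N(0,\Sigma)$ and the target law is $\mathcal N(\mu,\Sigma)$. This model is Markov to $G_\alpha$ and satisfies Assumption 2(b). By Proposition 2(b),
$$\mu_v=\sum_{d_l\in\mathrm{an}(v)}\delta_l\,\frac{\Sigma_{vd_l}}{\Sigma_{d_ld_l}} . \tag{2}$$
For the features, (2) does not depend on $\alpha$, since $d_l$ is the only ancestor of $w_{cl}$ in $D$. So both observable distributions can be computed in polynomial time.

*Faithfulness.* Let $\beta(y,S)$ be the coefficient of $C$ in the regression of $y$ on $S$ and $C$. We require two conditions:

- $\beta(y,S)\ne0$ whenever $C\not\perp y\mid S$ in $G_\alpha$;
- $\Sigma_{xy\cdot S}\ne0$ whenever $x\not\perp y\mid S$ in $G_\alpha-C$.

By (2), each of these $O(n^22^n)$ quantities is a rational function of the chosen parameters, of degree polynomial in $n$. None vanishes identically, because generic linear models on $G_\alpha$ have no vanishing partial correlations beyond those the graph implies. By the Schwartz–Zippel lemma, all are nonzero with probability $1-o(1)$.

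These conditions give faithfulness for all statements that involve $C$. Now suppose $x\not\perp y\mid S$ in $G_\alpha$, with $C\notin S\cup\{x,y\}$. An open path either avoids $C$ or passes through it. So $\Sigma_{xy\cdot S}\ne0$ or $\beta(x,S)\beta(y,S)\ne0$.

Given $S$, the pair $(x,y)$ is a mixture of two Gaussians with a common covariance. The mixed derivative of its cumulant generating function at $(s,t)$ is
$$\Sigma_{xy\cdot S}+\beta(x,S)\beta(y,S)\,g\big(s\beta(x,S)+t\beta(y,S)\big),$$
where $g$ is nonconstant. This is not identically zero, so $x$ and $y$ are dependent given $S$. Thus Assumption 2(a) holds.

*Decoding.* By (2),
$$\mu_{a_i}=\alpha_i\gamma_i,\qquad \gamma_i=\delta_i\,\Sigma_{a_id_i}/\Sigma_{d_id_i}\ne0,$$
and $\gamma_i$ is known. Multiply all $\delta_i$ by a common integer, with polynomially many bits, so that $|\gamma_i|>2^{n+1}\sqrt{\Sigma_{a_ia_i}}$ for every $i$. This preserves faithfulness.

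An estimate of $\mu_{a_i}$ with the stated accuracy now reveals $\alpha_i$. Run the estimator with $T=a_i$ for each original variable, amplify its success probability by repetition, and accept only if the resulting assignment satisfies $\varphi$.

On an arbitrary formula, run the same procedure under its polynomial time bound and reject if any step fails. It rejects every unsatisfiable formula and accepts every uniquely satisfiable one with high probability. By Valiant and Vazirani [21], such an algorithm implies $\mathrm{NP}=\mathrm{RP}$. ∎
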